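# How Large Can a Representative Permutation Subgroup Be? A Sharp Order Bound and the Bahadur Efficiency of Subgroup Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation test remains exact when the symmetric group is replaced by a subgroup. Koning and Hemerik proposed to use a representative subgroup, whose elements lie far apart. We determine how large such a subgroup can be. If every non-identity element must move at least $\mu$ of the $n$ points, where $\mu=o(n)$, then the largest possible order is
$$\exp\Big\{(1+o(1))\,n\max\Big(\frac{\log 3}{3},\ \frac{\log n}{\lceil \mu/3\rceil}\Big)\Big\}.$$
If $\mu/\log n\to\infty$, every such group is nilpotent up to subexponential index. In the same sense, those of order $3^{n/3+o(n)}$ are ternary linear codes.

We apply this to two samples of equal size under fixed alternatives. No sequence of subgroups with $\mu/\log n\to\infty$ is Bahadur efficient against any pair of distinct distributions, whatever the test statistic. The best efficiency that such a sequence can guarantee over all pairs is exactly $\frac13\log_2 3\approx 0.528$. In contrast, permuting randomly formed blocks of $\lceil\log_2 n\rceil$ observations is fully efficient against every pair.

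*keywords: permutation test; subgroup; minimal degree; Bahadur efficiency; group code*

## 1 Introduction

A permutation test compares a statistic with its values on rearranged data. Its exactness requires only that the rearrangements form a group, so any subgroup of the symmetric group may be used (Chung and Fraser, 1958). This raises the question of which subgroups are good.

One limitation is immediate: a test based on a subgroup $\mathcal S$ cannot return a $p$-value below $1/|\mathcal S|$. Against a fixed alternative, the full permutation test can return $p$-values that are exponentially small in the sample size. A subgroup that preserves this evidence must therefore be exponentially large. We study whether this is compatible with keeping its elements far apart.

### 1.1 Current practice

Most permutation tests use a Monte Carlo sample of permutations. Koning and Hemerik (2022) suggest using a subgroup with a small *leak* instead. The leak is the largest correlation between the signal direction and its image under a non-identity element. They construct good sign-flipping subgroups and transfer some of them to the two-sample problem. They leave the systematic choice of subgroups of other groups open.

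Later work shows that a small subgroup can outperform the full group for a given statistic (Koning, 2024), and that extra randomization removes the need for a group (Ramdas et al., 2023). Kim and Kim (2026) give conditions under which a restricted set of permutations has optimal local power. Domingo-Enrich et al. (2025) save computation by permuting bins of observations.

The closest result on our question comes from group theory. Suppose that every non-identity element of $\mathcal S$ moves at least $\mu$ points. Kempe, Pyber and Shalev (2007) proved that $|\mathcal S|\le n^{10n/\mu}$ if $\mu\le\log_2n$, and $|\mathcal S|\le 2^{10n}$ if $\mu\ge\log_2n$. Two samples admit fewer than $2^n$ relabelings, so these bounds place no restriction on a two-sample test. Abelian permutation groups have order at most $3^{n/3}$ (Bercov and Moser, 1965), but this leaves open whether a non-abelian group can do better.

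### 1.2 Contribution

Our main result, Theorem 1, gives the asymptotic logarithm of the maximal order for every $\mu=o(n)$. There are two regimes. Below $\mu\approx9\log_3n$, it is optimal to permute blocks of observations. Above that point, it is optimal to rotate triples of observations according to a ternary code. In particular, a subgroup whose leak is bounded away from one has at most $3^{n/3+o(n)}\approx1.44^n$ elements. Theorem 2 describes the structure behind this bound.

We then derive the consequences for two samples of equal size. Theorem 3 shows that subgroups with $\mu/\log n\to\infty$ lose Bahadur efficiency against every fixed alternative. Theorem 4 gives the best worst-case efficiency as a function of $\mu$. Hence, at exponentially small levels, a small leak is incompatible with full efficiency for permutation subgroups.

The main new step uses commutators of pointwise stabilizers twice. It first forces nilpotency, and then bounds the square of the order by a product over commuting pairs of subgroups. Commutators have been used to limit the distance of non-abelian group codes by Forney (1992), and products of orders of commuting subgroups appear in Chermak and Delgado (1989). Our treatment of large alternating sections combines a theorem of Babai (2016) with the classical commutator argument of Bochert.

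Most proofs are in the Appendix.

## 2 Background: two-sample subgroup tests

For the testing problem, let $n$ be even and let $x\in\{-1,1\}^n$ be a vector of labels with sum zero. We observe independent $Y_1,\dots,Y_n$ in an arbitrary measurable space. The law of $Y_i$ is $F_+$ if $x_i=1$ and $F_-$ otherwise. We test $H_0:F_+=F_-$.

For a statistic $T$ and a subgroup $\mathcal S$ of the symmetric group $S_n$, the $p$-value is
$$p_{\mathcal S}=\frac1{|\mathcal S|}\,\#\{S\in\mathcal S:T(SY)\ge T(Y)\}.$$
It satisfies $\mathbb P(p_{\mathcal S}\le\alpha)\le\alpha$ under every $\mathcal S$-invariant law. We allow $\mathcal S$ to be chosen at random, independently of the data. Logarithms are natural unless a base is shown.

### 2.1 The leak and the minimal degree

With $\iota=x/\sqrt n$, the leak is $\delta_{\mathcal S}=\max_{S\ne I}\iota'S\iota$. The *minimal degree* $\mu(\mathcal S)$ is the smallest number of points moved by a non-identity element. A permutation must move every position whose label it changes, so
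$$\mu(\mathcal S)\ge n(1-\delta_{\mathcal S})/2. \tag{1}$$

We call a sequence of subgroups *representative* if $\mu(\mathcal S_n)\ge\mu_n$ for some numbers with $\mu_n/\log n\to\infty$. By (1), this includes every sequence whose leak is bounded away from one.

### 2.2 Bahadur efficiency

Fix $F_+\ne F_-$. The *exponent* $\beta$ of a sequence of subgroups is the supremum of all $c\ge0$ for which some sequence of statistics satisfies
$$\mathbb P(p_{\mathcal S_n}\le e^{-nc})\to1 .$$
Thus $2\beta$ is the best attainable slope in the sense of Bahadur (1971). The statistics may depend on the alternative, so an upper bound on $\beta$ is a limitation of the subgroup itself.

Write $D$ for the Kullback–Leibler divergence, and put
$$Q=\tfrac12(F_++F_-),\qquad J=\tfrac12D(F_+\|Q)+\tfrac12D(F_-\|Q).$$
Then $0<J\le\log2$, with equality on the right for mutually singular laws. The benchmark is given by the standard

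**Lemma 1.** *Every sequence of subgroups has $\beta\le J$, and the full symmetric groups have $\beta=J$.*

We call $\beta/J$ the *Bahadur efficiency* of the sequence.

## 3 The order of a representative subgroup

We start with two familiar constructions.

**Example 1 (block subgroups).** Form $m=\lfloor n/d\rfloor$ disjoint ordered blocks of $d$ points. Let the alternating group $A_m$ permute the blocks, preserving the order within each. This subgroup has order $m!/2$ and minimal degree $3d$. If the blocks are cut from a uniformly shuffled list of the points, we call it a *random block subgroup*.

**Example 2 (code subgroups).** Form $k=2\lfloor n/6\rfloor$ disjoint triples. In the two-sample problem, let half of them have labels $(+,-,-)$ and half $(-,+,+)$. The group $\mathbb Z_3^k$ acts by rotating the triples, and we call its subgroups *ternary code subgroups*. A code of minimum weight $w$ has minimal degree $3w$ and leak $1-4w/n$.

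By the Gilbert–Varshamov bound, any $w=o(n)$ is attainable with index $e^{o(n)}$ in $\mathbb Z_3^k$. For any $\varepsilon>0$, a minimum weight proportional to $n$ is attainable with index at most $e^{\varepsilon n}$. *Binary code subgroups* are defined in the same way, using $n/2$ pairs with labels $(+,-)$.

Let $M(n,\mu)$ be the largest order of a subgroup of $S_n$ with minimal degree at least $\mu$. Define
$$\lambda(n,\mu)=\max\Big\{\frac{\log3}{3},\ \frac{\log n}{\lceil\mu/3\rceil}\Big\}.$$
The two examples cannot be improved, by

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n$,*
$$\log M(n,\mu)\le(1+\varepsilon)\,n\lambda(n,\mu)\quad\text{for all }\mu\ge2 .$$
*If $2\le\mu_n=o(n)$, then $\log M(n,\mu_n)\sim n\lambda(n,\mu_n)$.*

For representative sequences we also obtain a structural description.

**Theorem 2.** *Let $\mathcal S_n\le S_n$ satisfy $\mu(\mathcal S_n)/\log n\to\infty$.*

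- *$\mathcal S_n$ has a nilpotent subgroup of index $e^{o(n)}$.*
- *If $|\mathcal S_n|\ge3^{n/3-o(n)}$, then it has a subgroup of index $e^{o(n)}$ that acts only by rotating disjoint triples.*

**Remark 1.** These theorems do not involve the labels. Any permutation test whose subgroup has minimal degree of larger order than $\log n$ has $p_{\mathcal S}\ge3^{-n/3-o(n)}$. This includes tests of independence and subgroups selected using the data.

### 3.1 Consequences for the leak

Let $r(\delta)$ be the upper limit, over even $n$, of $n^{-1}\log\max\{|\mathcal S|:\delta_{\mathcal S}\le\delta\}$. Combining (1), Theorem 1 and Example 2 gives

**Corollary 1.** *We have $r(\delta)\le\frac13\log3$ for every $0<\delta<1$, and $r(\delta)\to\frac13\log3$ as $\delta\uparrow1$.*

To compare this with Monte Carlo sampling, define
$$\kappa(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$
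By the Chernoff bound, a uniform permutation has $\iota'S\iota\ge\delta$ with probability at most $(n+1)e^{-n\kappa(\delta)}$. Now $\frac13\log3<0.367<\kappa(0.8)$. A random sample of $e^{0.367n}$ permutations therefore has leak at most $0.8$ with probability tending to one. By Theorem 1, every subgroup of at least that order has leak $1-O(n^{-1}\log n)$.

For small leaks, subgroups do match the sampling exponent $\kappa(\delta)\sim\delta^2/2$.

**Proposition 1.** *As $\delta\downarrow0$, we have $r(\delta)\ge(1-o(1))\delta^2/2$.*

## 4 Two-sample comparison: the efficiency of subgroup tests

Theorem 1 excludes full efficiency of a representative sequence whenever $J>\frac13\log3$. Theorem 2 allows us to exclude it for weaker signals too.

**Theorem 3.** *For every pair $F_+\ne F_-$ there is an $\eta>0$ such that every representative sequence has*
$$\beta\le\min\{J-\eta,\ \tfrac13\log3\}.$$

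The next result describes what our examples achieve. None of these subgroups depends on the alternative. The statistic used is the likelihood ratio.

**Proposition 2.** *Let $F_+\ne F_-$ and $\varepsilon\ge0$.*

*(a) Random block subgroups with $(\log n)/d\to\rho\in(0,\infty)$ have $\beta=\min(\rho,J)$.*

*(b) Ternary code subgroups of index at most $e^{\varepsilon n+o(n)}$ in $\mathbb Z_3^k$ have $\beta\ge\frac13(\log_23)J-\varepsilon$.*

*(c) Binary code subgroups of index at most $e^{\varepsilon n+o(n)}$ in $\mathbb Z_2^{n/2}$ have $\beta\ge J-2J^2-\varepsilon$.*

Consider a level $\alpha=e^{-nc}$ and any $\varepsilon>0$. By (a), a block subgroup of order $\alpha^{-1-\varepsilon+o(1)}$ gives a consistent test against each alternative with $J>c$. No subgroup of order below $\alpha^{-1}$ can reject at all. The mechanism in (a), matching noisy blocks of logarithmic length, is familiar from the bee-identification problem (Tandon et al., 2019).

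Together, these results determine the best guaranteed efficiency.

**Theorem 4.** *Let $2\le\mu_n=o(n)$ and $3(\log n)/\mu_n\to\rho\in[0,\infty]$. Among sequences of possibly random subgroups with minimal degree at least $\mu_n$,*
$$\max_{(\mathcal S_n)}\ \inf_{F_+\ne F_-}\ \frac{\beta}{J}=\min\Big\{1,\ \max\Big(\frac{\log_23}{3},\ \frac{\rho}{\log2}\Big)\Big\}.$$
*Among all representative sequences, the maximum is $\frac13\log_23$.*

*Proof.* For the upper bound, take mutually singular laws, so that $J=\log2$. Then apply Lemma 1, Theorem 1 and $p_{\mathcal S}\ge1/|\mathcal S|$.

Proposition 2(b) with $\varepsilon=0$ attains $\frac13\log_23$ for any $\mu_n=o(n)$. If $\rho>0$, apply Proposition 2(a) with $d=\max(\lceil\mu_n/3\rceil,\lceil\log_2n\rceil)$. Since $J\le\log2$, this gives efficiency at least $\min(1,\rho/\log2)$. ∎

## 5 Examples: normal shifts and sign-flipping

**Example 3.** Let $F_\pm=N(\pm\theta/2,1)$. Then $J\le\theta^2/8$, and $J\to\log2$ as $\theta\to\infty$. The best efficiency of a representative sequence is below one for every $\theta>0$, by Theorem 3. It is at least $1-\theta^2/4$, by Proposition 2(c), and it tends to $\frac13\log_23$ as $\theta\to\infty$. The loss is therefore small for weak signals and substantial for strong ones.

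**Example 4.** The sign-flipping group $\mathcal R$ behaves differently. For each $\varepsilon>0$, the Gilbert–Varshamov bound gives subgroups of index at most $e^{\varepsilon n}$ whose leak is bounded away from one. For every statistic, they satisfy $p_{\mathcal S}\le e^{\varepsilon n}p_{\mathcal R}$. Their loss in exponent can thus be made arbitrarily small.

## 6 Discussion

Keeping the elements of a permutation subgroup far apart limits both its order and the evidence it can report. For two equal samples, full efficiency against all fixed alternatives requires an element that moves at most $(3+o(1))\log_2n$ observations. Random block subgroups attain this threshold.

Our results are asymptotic and concern exponentially small levels. They do not conflict with the gains that Koning and Hemerik observe at conventional levels. We have not determined $r(\delta)$ at a fixed $\delta$, nor the best exponent against each individual alternative. Our proof gives no explicit value for $\eta$ in Theorem 3.

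## Appendix: Proofs

### A.1 Facts about permutation groups

We write $H_\omega$ for a point stabilizer and $H_{(Z)}$ for the pointwise stabilizer of a set $Z$. The support of a permutation is the set of points it moves. Commutators are $[g,h]=ghg^{-1}h^{-1}$. We use the following facts, of which (F1) and (F3) rest on the classification of finite simple groups.

**(F1)** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$ (Maróti, 2002).

**(F2)** Let $m$ be large. A subgroup of $A_m$ of index less than $\binom m3$ stabilizes a set $\tau$ with $|\tau|\le2$ and contains the alternating group on its complement (Dixon and Mortimer, 1996, Theorem 5.2A).

**(F3)** Let all orbits of $H$ have at most $s$ points. Let $\varphi:H\to A_k$ be onto, with $k>\max(8,2+\log_2s)$, and let $Z=\{\omega:\varphi(H_\omega)=A_k\}$. Then $\varphi(H_{(Z)})=A_k$. This is the Unaffected Stabilizer Theorem of Babai (2016).

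**(F4)** If the supports of $g$ and $h$ intersect in $Z$, then $[g,h]$ is supported in $Z\cup gZ\cup hZ$. If $|Z|=1$, it is a 3-cycle.

**(F5)** A nilpotent permutation group of degree $n$ has order at most $2^{n-1}$ (Dixon, 1967).

### A.2 Proof of Theorem 1

We use four lemmas. The first reduces to bounded orbits, and keeps a record of the blocks on which large alternating groups acted.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is an $L$ such that the following holds for all large $n$. Every $G\le S_n$ of minimal degree at least $\mu$ has a subgroup $K$ and disjoint $K$-invariant sets $X_1,\dots,X_b$, with $b\ge0$, such that:*

1. *all orbits of $K$ have at most $L$ points;*
2. *$\log[G:K]\le b\log n+2\varepsilon n+15\varepsilon n(\log n)/\mu$;*
3. *$|X_j|\ge\lceil\mu/3\rceil$, and each element of $K$ moves either no point or at least $\mu/2$ points of $X_j$.*

*Proof.* Start with $K=G$. While a largest orbit has size $s>L$, choose a system of $m\ge2$ blocks in that orbit on which $K$ acts primitively. Let $\pi:K\to S_m$ be this action, and replace $K$ by its kernel. In Case 2c below we pass to a slightly smaller subgroup. The *cost* of a step is the logarithm of its index.

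*Case 1: $m\le\sqrt s$, or $\pi(K)$ does not contain $A_m$.* By (F1), the cost is at most $\log50+\sqrt s\log s$. This is at most $\varepsilon s^{3/4}/6$ if $L$ is large.

Consider the sum of $|O|^{3/4}$ over all orbits $O$. It never decreases and never exceeds $n$. The step increases it by at least $(2^{1/4}-1)s^{3/4}\ge s^{3/4}/6$. All such steps together therefore cost at most $\varepsilon n$.

*Case 2: $m>\sqrt s$ and $\pi(K)\ge A_m$.* For every point $\omega$, in any orbit, the group $\pi(K_\omega)\cap A_m$ has index at most $s<m^2$ in $A_m$. Let $\tau(\omega)$ be the set given by (F2). It is unique, so $\tau(g\omega)=\pi(g)\tau(\omega)$.

Call $\omega$ *affected* if $\tau(\omega)\ne\emptyset$, and let $a$ be the number of affected points. The kernel preserves $\tau$, so the orbit of each affected point shrinks by a factor of at least $m$. Hence the step lowers
$$\Psi=\sum_\omega\log|K\omega|$$
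by at least $a\log m$. Note that $\Psi$ never increases and that $0\le\Psi\le n\log n$.

We next construct an element of small support. Let $U\subset\{1,\dots,m\}$ have $k=\lceil\sqrt m\rceil$ elements. Since $k\ge s^{1/4}$ and $L$ is large, (F3) applies to $\pi^{-1}(\mathrm{Alt}(U))$. It shows that each element of $\mathrm{Alt}(U)$ has a preimage that moves only points with $\tau(\omega)\cap U\ne\emptyset$.

Take two such sets $U,U'$ with $U\cap U'=\{j\}$, and preimages $g,g'$ of elements that move $j$. By (F4), $\pi([g,g'])$ is a 3-cycle, so $[g,g']\ne I$. A point moved by both $g$ and $g'$ has $\tau(\omega)$ meeting both $U$ and $U'$. For a uniformly chosen pair $(U,U')$ and an affected $\omega$, this has probability at most
$$\frac2m+\frac{2(k-1)^2}{m(m-1)}\le\frac5m .$$
For some pair, the supports thus share at most $5a/m$ points. By (F4),
$$\mu\le15a/m. \tag{2}$$

Passing to the kernel costs at most $m\log m$. We distinguish three subcases.

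*Case 2a: $s\le n^\varepsilon$.* From the first such step onward, $\Psi\le\varepsilon n\log n$. By (2), the cost of a step is at most $15a(\log m)/\mu$. The total is at most $15\varepsilon n(\log n)/\mu$.

*Case 2b: $s>n^\varepsilon$ and $a>m\log^2n$.* The cost of a step is at most $a\log m/\log^2n$. The total is at most $n/\log n\le\varepsilon n$.

*Case 2c: $s>n^\varepsilon$ and $a\le m\log^2n$.* Here $m>n^{\varepsilon/2}$, so $a<\binom m2$ for large $n$. No point can then have $|\tau(\omega)|=2$. The affected points split into the sets
$$X_j=\{\omega:\tau(\omega)=\{j\}\},\qquad j=1,\dots,m,$$
of common size $d=a/m\le\log^2n$. The group $K$ permutes them according to $\pi$.

The supports of $g$ and $g'$ now meet only in $X_j$. By (F4), their commutator is supported on three of these sets, which it permutes cyclically. This shows that $3d\ge\mu$. By conjugation, every 3-cycle of the sets is induced by an element supported on those three sets. We call such elements *local*.

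Replace $K$ by the subgroup of $\ker\pi$ that fixes $X_m$ pointwise, and record $X_1,\dots,X_m$. For large $n$, the cost is at most $\log(m!\,d!)\le m\log n$.

Let $h$ belong to the new group and let $j<m$. Take a local element $c$ on the indices $\{j,l,m\}$ with $cX_m=X_j$. Then $u=[h,c]$ lies in $\ker\pi$, is supported on $X_j\cup X_l\cup X_m$, and agrees with $h$ on $X_j$. Next, take a local element $c'$ on $j$ and two indices outside $\{j,l,m\}$. Then $[u,c']$ agrees with $h$ on $X_j$, acts as a conjugate of $h^{-1}|_{X_j}$ on $c'X_j$, and is trivial elsewhere. Its support is exactly twice as large as that of $h|_{X_j}$. Since it belongs to $G$, claim 3 follows.

After this step, the recorded points have orbits of size at most $\log^2n<n^{\varepsilon/2}$. They cannot be affected in a later step of Case 2c. Hence all recorded sets are disjoint. Adding up the costs gives claim 2. ∎

The second lemma shows that fixing a small random collection of orbits leaves a nilpotent group.

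**Lemma 3.** *For every $\varepsilon\in(0,1)$ and $L\ge2$ there is a $\mu_1$ with the following property. A group $K$ of degree $n$, with orbits of size at most $L$ and minimal degree at least $\mu_1$, has a nilpotent subgroup of index at most $e^{\varepsilon n}$.*

*Proof.* Let $R$ be a random union of orbits, each included independently with probability $u=\varepsilon/(2\log L)$. Fix an orbit $O$ and a non-nilpotent group $N\le\mathrm{Sym}(O)$. List all values $R_1,\dots,R_v$ of $R$ for which $K_{(R)}$ induces exactly $N$ on $O$, and suppose that $v\ge1$.

The groups $K_{(R_i)}$ are normal in $K$. Their iterated commutator
$$C=[\cdots[K_{(R_1)},K_{(R_2)}],\dots,K_{(R_v)}]$$
therefore fixes every $R_i$ pointwise. On $O$ it induces the $v$th term of the lower central series of $N$, which is non-trivial. So $C$ has a non-identity element. Its support meets at least $\mu_1/L$ orbits, and none of these belongs to any $R_i$. It follows that
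$$\mathbb P(K_{(R)}\text{ induces }N\text{ on }O)\le(1-u)^{\mu_1/L}.$$

There are at most $2^{L!}$ choices of $N$. For large $\mu_1$, the group induced on $O$ is thus non-nilpotent with probability at most $u$. Add all such orbits to $R$, and call the result $R'$. For some outcome, $|R'|\le2un$. The group $K_{(R')}$ is nilpotent on each orbit and hence nilpotent. Its index is at most $L^{|R'|}\le e^{\varepsilon n}$. ∎

The last two lemmas produce the constant.

**Lemma 4.** *Let $A$ and $B$ be permutation groups on the same $n$ points. Suppose that they commute elementwise and that $AB$ is nilpotent. If they have $\nu$ common orbits of size three, then $|A||B|\le2^n(9/8)^\nu$.*

*Proof.* By restricting to the orbits of $AB$, we may assume that $AB$ is transitive. Then $B$ permutes the orbits of $A$ transitively and commutes with $A$, so $A$ is faithful on each of its orbits. The same holds for $B$. If both groups are intransitive, their orbits have at most $n/2$ points, and (F5) gives $|A||B|\le2^n$.

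Otherwise, say that $A$ is transitive. Then $B$ is semiregular, of order $c$ and with $k=n/c$ orbits. The group $A$ permutes these orbits as a nilpotent group. The kernel of that action centralizes a regular group on each orbit, so its order is at most $c^k$. Therefore
$$|A||B|\le2^{k-1}c^{k+1}.$$
This is at most $2^{ck}$ if $c\le2$, or if $c=3$ and $k\ge2$. For $c\ge4$ it is at most $c^{2k}\le2^{ck}$. In the remaining case $c=3$, $k=1$, it equals 9 and $\nu=1$. ∎

**Lemma 5.** *Let $N$ be a nilpotent group of degree $n$ in which no non-identity element is supported within a single orbit. Then $|N|\le3^{n/3}$.*

*Proof.* Order the orbits as $O_1,\dots,O_k$. Let $A_i$ be the group induced on $O_i$ by the pointwise stabilizer of the later orbits. Let $B_i$ be the group induced on $O_i$ by the pointwise stabilizer of the earlier orbits. The two stabilizer chains give
$$|N|=\prod_i|A_i|=\prod_i|B_i|.$$

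The two stabilizers that define $A_i$ and $B_i$ are normal in $N$. Their intersection is supported on $O_i$ and is therefore trivial. So they commute, and $A_i$ commutes with $B_i$. If $B_i$ has $\nu_i$ orbits of size three, Lemma 4 gives
$$|N|^2=\prod_i|A_i||B_i|\le2^n(9/8)^{\sum_i\nu_i}\le3^{2n/3}, \tag{3}$$
because $\sum_i\nu_i\le n/3$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to a group $G$ of minimal degree at least $\mu$. Put $w=\lceil\mu/3\rceil$ and $\lambda=\lambda(n,\mu)$. Then $bw\le n$ and $b\log n\le bw\lambda$. Let $\mu_0=\max\{6\mu_1,12(L+1)\}$, with $\mu_1$ from Lemma 3.

Suppose first that $\mu\ge\mu_0$. From each $X_j$, delete a union of $K$-orbits with between $w$ and $w+L\le5\mu/12$ points. By claim 3 of Lemma 2, every element of $K$ keeps at least one sixth of its support. So $K$ acts faithfully on the remaining points, with minimal degree at least $\mu/6\ge\max(\mu_1,L+1)$. Lemmas 3 and 5 give
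$$\log|K|\le\tfrac13(\log3)(n-bw)+\varepsilon n\le\lambda(n-bw)+\varepsilon n.$$

If instead $\mu<\mu_0$, then $\log|K|\le n\log L\le\varepsilon n\lambda$ for large $n$.

In both cases we add claim 2 of Lemma 2. Using $\lambda>1/3$ and $\lambda\ge(\log n)/\mu$, we find $\log|G|\le(1+24\varepsilon)n\lambda$. This proves the upper bound.

For the lower bound, Example 2 gives order $3^{n/3-o(n)}$. When the second term of $\lambda$ is the larger, we have $w=O(\log n)$. Example 1 with $d=w$ then gives logarithmic order $(1+o(1))n(\log n)/w$. ∎

### A.3 Proof of Theorem 2

In Lemma 2 we now have $b\log n\le3n(\log n)/\mu=o(n)$. Apply Lemma 3 to $K$, and let $\varepsilon$ decrease to zero sufficiently slowly. This gives a nilpotent subgroup $N$ of index $e^{o(n)}$, all of whose orbits have fewer than $\mu(\mathcal S_n)$ points. The first claim follows.

For the second, give the orbits of $N$ independent uniform times in $[0,1]$, and order them by time. Consider the pointwise stabilizer of the orbits other than $O_i$ with time below $u$. Let $\nu_i(u)$ be the expected number of its orbits of size three inside $O_i$. Taking expectations in (3) gives
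$$2\log|N|\le\tfrac{2n}3\log3-\log\tfrac98\int_0^1\Big(\frac n3-\sum_i\nu_i(u)\Big)du .$$
The integrand is non-negative, and by assumption the integral is $o(n)$. Hence $\sum_i\nu_i(u)=n/3-o(n)$ for some $u=o(1)$.

Let $N_u$ be the pointwise stabilizer of all orbits with time below $u$. Its expected number of orbits of size three is $(1-u)\sum_i\nu_i(u)$. For some outcome, the set $Z$ of points outside these orbits therefore has size $o(n)$.

The set $Z$ is $N$-invariant, because $N_u$ is normal. By (F5), $N_{(Z)}$ has index at most $2^{|Z|}$ in $N$. It is contained in $N_u$, which is nilpotent and so acts by rotations on each of its triples. ∎

### A.4 Proof of Proposition 1

Choose a prime $q\equiv3\pmod4$ of order $\delta^{-3/4}$. Label $\mathbb Z_q$ by the Legendre symbol, with label $+1$ at zero. This pattern has inner product $-1$ with each of its non-trivial shifts. Use $k=2\lfloor n/(2q)\rfloor$ cycles of length $q$, half with this pattern and half with its negative. Fix the remaining points.

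An element of $\mathbb Z_q^k$ with $z$ zero coordinates has $n\,\iota'S\iota\le zq-(k-z)+2q$. For large $n$, this is at most $\delta n$ whenever $z\le\zeta k$, for any fixed $\zeta<(\delta q+1)/(q+1)$. Since $\delta q^2\to\infty$, we can take $\zeta-1/q\sim\delta$.

The Gilbert–Varshamov bound gives a linear code whose non-zero words have at most $\zeta k$ zeros. Its logarithmic order is at least $kD(\mathrm{Ber}(\zeta)\|\mathrm{Ber}(1/q))-o(n)$. Since $\delta q\to0$, the divergence is asymptotic to $q\delta^2/2$. ∎

### A.5 Proofs of Lemma 1 and Theorem 3

For any label vector $x$, balanced or not, let $P_x$ be the law of $Y$. For a group $H$, let $\bar P_{H,x}$ be the average of $P_{hx}$ over $h\in H$. Write $dF_\pm/dQ=1\pm t$. Then $\mathbb E_Qt=0$ and $J=\mathbb E_Q\kappa(t)$.

*Proof of Lemma 1.* The law $\bar P=\bar P_{\mathcal S,x}$ is $\mathcal S$-invariant, so $\bar P(p_{\mathcal S}\le\alpha)\le\alpha$. Its density with respect to $Q^n$ is also invariant. For balanced $x$, the data-processing inequality therefore gives
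$$P_x(p_{\mathcal S}\le\alpha)\log\frac1\alpha-\log2\le D(P_x\|\bar P)=nJ-D(\bar P\|Q^n). \tag{4}$$
Hence $\beta\le J$.

For the likelihood ratio $T(Y)=\prod_i(1+x_it(Y_i))$, Markov's inequality gives
$$p_{\mathcal S}\le\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\frac{T(SY)}{T(Y)} . \tag{5}$$
The average of $T$ over all $2^n$ label vectors is one. Its average over the balanced ones is thus at most $n+1$, and $p_{S_n}\le(n+1)/T(Y)$. Finally, $n^{-1}\log T(Y)\to J$ by the law of large numbers. ∎

For $H\le S_n$, define $\Delta(H)=\min_xD(\bar P_{H,x}\|Q^n)$, where $x$ ranges over all of $\{-1,1\}^n$. We use three properties.

- Since $Q^n$ is a product law, $\Delta(H)$ is at least the sum of its values on the orbits of $H$.
- If $H'\le H$, then $\Delta(H)\ge\Delta(H')-\log[H:H']$. Indeed, $\bar P_{H,x}$ is an equal mixture of $[H:H']$ laws of the form $\bar P_{H',hx}$. Mixing lowers their average divergence by at most the logarithm of their number.
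- An $H$-invariant statistic has the same law under $\bar P_{H,x}$ as under $P_x$. The divergence between its laws under $P_x$ and $Q^n$ is therefore at most $D(\bar P_{H,x}\|Q^n)$.

**Lemma 6.** *If $F_+\ne F_-$, there is an $\eta>0$ such that $\Delta(H)\ge\eta n$ for every $n$ and every nilpotent $H\le S_n$.*

*Proof.* Replacing each observation by a noisy indicator of a suitable set can only lower $\Delta$. We may thus assume that $F_\pm$ are Bernoulli laws with distinct means $f_\pm\in(0,1)$. Let $q$ be their average, and put
$$\sigma^2=\frac{f_+(1-f_+)+f_-(1-f_-)}{2q(1-q)}\in(0,1).$$

*Step 1: a Gaussian bound.* There is a $c>0$ such that the law of $\|u+\sigma Z\|^2$ has divergence at least $c$ from $\chi^2_k$. This holds for every $k\ge1$ and $u\in\mathbb R^k$, where $Z\sim N(0,I_k)$.

Suppose not, and standardize both variables by $y\mapsto(y-k)/\sqrt{2k}$. Along some sequence, their total variation distance tends to zero. The variance of $\|u+\sigma Z\|^2$ is at most four times its mean, so tightness forces that mean to be $k+O(\sqrt k)$. Both standardized variables then have bounded fourth moments, and their first two moments must agree in the limit.

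Agreement of the means gives $\|u\|^2/k\to1-\sigma^2$. The standardized variance is then
$$\frac{4\sigma^2\|u\|^2+2k\sigma^4}{2k}\to1-(1-\sigma^2)^2<1,$$
a contradiction.

*Step 2: nested partitions.* Fix $h\ge0$. Consider groups $H$ of degree tending to infinity that preserve $h+1$ strictly nested partitions. Suppose that the finest has a bounded number $k$ of parts, all of equal size. We claim that $\liminf\Delta(H)\ge(h+1)c$.

Take minimizing label vectors, and pass to a subsequence on which $k$ and the nesting pattern are constant. Let $z\in\mathbb R^k$ contain the sums of the observations over the finest parts, standardized under $Q^n$. The vectors that are constant on the parts of the successive partitions form a strictly increasing chain of subspaces. Taking orthogonal differences splits $\mathbb R^k$ into $h+1$ non-zero $H$-invariant subspaces. The norms of the projections of $z$ on these subspaces are invariant statistics.

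Under $Q^n$, the vector $z$ converges to $N(0,I_k)$. If its mean under $P_x$ tends to infinity, so does the divergence between the laws of $\|z\|$. Otherwise, we may assume that the mean converges to some $u$. The proportion of positive labels in each part then tends to $1/2$, and $z$ converges to $N(u,\sigma^2I_k)$.

The $h+1$ norms are independent under both limits. Lower semicontinuity of the divergence and Step 1 prove the claim.

For a fixed degree $n$, the sum of the observations is not $\mathrm{Bin}(n,q)$ under any $P_x$, as the roots of the generating functions show. Together with the case $h=0$, this gives a $c_0>0$ such that $\Delta(H)\ge c_0$ for every permutation group $H$.

*Step 3: nilpotent groups.* It suffices to treat transitive $H$. Maximal subgroups of a nilpotent group are normal and of prime index. So, if $n>1$, the group $H$ acts cyclically on a system of $p$ blocks, with $p$ prime. The kernel induces the same transitive nilpotent group $H'$ on each block, up to relabeling. Hence $\Delta(H)\ge p\Delta(H')-\log p$, which implies
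$$\Delta(H)-1\ge p\{\Delta(H')-1\},\qquad \Delta(H)\ge pc_0-\log p. \tag{6}$$
Iterating gives a chain $H,H',H'',\dots$ and a corresponding chain of nested $H$-invariant partitions.

There is an $n_0\ge2$ such that $\Delta(H)\ge2$ whenever the degree is at least $n_0$. To see this, suppose that $\Delta(H)<2$ for groups of unbounded degree. By (6), all groups in their chains have $\Delta<2$, and all the primes are bounded. Step 2 then applies for every fixed $h$, which is a contradiction.

Now let $n\ge n_0$. Let $H^*$ be the last group in the chain with degree at least $n_0$, and let $p$ be its prime. Its degree is less than $pn_0$, and
$$\Delta(H^*)-1\ge\max(1,\ pc_0-\log p-1)\ge c_1p$$
for a constant $c_1>0$. The first inequality in (6) gives $\Delta(H)\ge c_1n/n_0$. For $n<n_0$, we have $\Delta(H)\ge c_0n/n_0$. ∎

*Proof of Theorem 3.* By Theorem 2 and Lemma 6, $\Delta(\mathcal S_n)\ge\eta n-o(n)$. This holds for every sequence with minimal degree at least $\mu_n$, and hence uniformly over such subgroups. Inequality (4), applied conditionally on the subgroup, gives $\beta\le J-\eta$. The other bound follows from Theorem 1 and $p_{\mathcal S}\ge1/|\mathcal S|$. ∎

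### A.6 Proof of Proposition 2

We use the likelihood ratio statistic and inequality (5).

*Proof of (a).* Since $\log|\mathcal S|=\rho n+o(n)$, we have $\beta\le\min(\rho,J)$. Write $x_{li}$ and $Y_{li}$ for the $i$th label and observation in block $l$, and put
$$W_{lj}=\prod_{i\le d}\{1+x_{li}t(Y_{ji})\},\qquad V_j=\frac1m\sum_{l\ne j}W_{lj}.$$
Enlarge the sum in (5) to all maps from blocks to blocks, and use $m!\ge(m/e)^m$. This gives
$$p_{\mathcal S}\le2e^m\prod_j\Big(\frac1m+\frac{V_j}{W_{jj}}\Big).$$
Each factor is at most $(1+V_j)/\min(m,W_{jj})$. Therefore
$$-\log p_{\mathcal S}\ge\sum_j\min(\log m,\log W_{jj})-\sum_jV_j-m-\log2 .$$

If the labels were independent fair signs, we would have $\mathbb EW_{lj}=1$ for $l\ne j$. Moreover, $\log W_{jj}$ would be a sum of $d$ i.i.d. integrable variables with mean $J$. The actual labels in any two blocks have a density of at most $(1-2d/n)^{-2d}\le2$ with respect to fair signs. Hence $\mathbb EV_j\le2$ and $\mathbb E|\log W_{jj}-dJ|=o(d)$. As $m=o(n)$, we conclude that $-\log p_{\mathcal S}\ge n\min(\rho,J)-o_{\mathbb P}(n)$. ∎

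For (b) and (c), we need two mutual informations between labels and observations. Let $I_2$ be the information in a pair labeled $(+,-)$ or $(-,+)$ with equal probability. Let $I_3$ be the information in a uniformly rotated triple, averaged over the two types of triple.

For the full groups $\mathbb Z_2^{n/2}$ and $\mathbb Z_3^k$, the right side of (5) factorizes. By the law of large numbers, their exponents are at least $I_2/2$ and $I_3/3$. Passing to a subgroup multiplies the $p$-value by at most the index. Parts (b) and (c) therefore follow from

**Lemma 7.** *We have $I_2\ge2J-4J^2$ and $I_3\ge(\log_23)J$.*

*Proof.* Expectations are under $Q$. The two observations in a pair have joint density $1-t(y_1)t(y_2)$ with respect to $Q^2$. Their mutual information is at most the chi-square divergence $(\mathbb Et^2)^2\le4J^2$. As $I_2$ equals $2J$ minus this information, the first claim follows.

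Let $I(v)$ be the information between a single observation and its label when the label has mean $v$. This function is concave, with $I(0)=J$ and $I(\pm1)=0$. A direct calculation gives
$$\tfrac12\{I(v)+I(-v)\}=J-\mathbb E\kappa(vt).$$

The first label of a triple has mean $\pm1/3$. Given that label, with probability $2/3$ the other two form a uniformly oriented pair. The chain rule yields
$$I_3\ge J-\mathbb E\kappa(t/3)+\tfrac23I_2 .$$
Put $\gamma=\frac53-\log_23=\kappa(1/3)/\log2$, so that $0.081<\gamma<0.082$. It suffices to show that
$$\tfrac23(I_2-J)\ge\mathbb E\kappa(t/3)-\gamma J. \tag{7}$$

Suppose first that $\mathbb E(1-|t|)\ge1/20$. Concavity gives $I(v)\ge(1-|v|)J$. Conditioning on the first observation of the pair then gives $I_2-J\ge J\,\mathbb E(1-|t|)$. So the left side of (7) is at least $J/30$. Since $\kappa(t/3)\le\kappa(t)/9$, the right side is at most $(1/9-\gamma)J<J/30$.

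Now suppose that $\mathbb E(1-|t|)<1/20$, and put $u=(1-|t|)/2$. Let $h$ be the binary entropy in bits, which satisfies
$$4u(1-u)\le h(u)\le2\sqrt{u(1-u)}.$$
The conditional entropies of a label given one observation and given a pair are
$$H_1=1-J/\log2=\mathbb Eh(u),\qquad H_2=1-I_2/\log2.$$
The upper bound on $h$ bounds $H_2$ by the Bhattacharyya coefficient of the pair, which is the square of that of one observation. By the Cauchy–Schwarz inequality, with $0/0=0$,
$$H_2\le\big(\mathbb E\,2\sqrt{u(1-u)}\big)^2\le H_1\,\mathbb E\,\frac{4u(1-u)}{h(u)} .$$

The last ratio is at most one. It is at most $3/4$ for $u\le1/16$, because $h(u)\ge u(1-u)\log_2(e/u)$. Markov's inequality gives $\mathbb P(u>1/16)\le2/5$, so $H_2\le0.85H_1$.

The left side of (7) equals $\frac23(H_1-H_2)\log2\ge0.1H_1\log2$. The right side is at most $\kappa(1/3)-\gamma J=\gamma H_1\log2$. This proves (7). ∎
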